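# The Price of a Frozen Global Optimiser in Smooth Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated Learning (FL) algorithms such as FedGBO and Mimelite freeze the optimiser's statistics while clients train. We determine how far this design can be accelerated on high-dimensional, $L$-smooth convex objectives with a minimiser of norm at most $D$. We consider all algorithms whose clients repeat one common affine update $K$ times per round. The server sees every local gradient, and adaptively chooses the starting model, a momentum vector, a scalar weight decay and an arbitrary preconditioning matrix. For deterministic servers, we prove a worst-case error of $\Omega(LD^2/(KT^2))$ after $T$ rounds, even with identical clients and exact gradients. The bound extends to randomised servers with bounded broadcasts and output. It raises the known lower bound by a factor of $K$ and matches the known upper bound, whereas locally updated Nesterov momentum achieves $O(LD^2/(K^2T^2))$. For $K\ge2$, it covers every continuous optimiser that has the inverse step required by FedGBO. We also obtain the minimax rate for $M\ge2$ identical clients with noisy gradients, up to a factor of $O(\log^2M)$. Finally, we show that quadratics are easier: with exact gradients, $T\ge2K$ and rounds of at most $K$ steps, the final models of plain local gradient descent suffice for the fully accelerated rate.

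## 1 Introduction

Communication rounds are expensive in FL, so clients take several local steps between them [2]. When momentum or adaptive learning rates are added, the designer must decide whether the optimiser's statistics change during those steps. Momentum Federated Learning (MFL) [3] updates them locally. Mimelite [4] and the Federated Global Biased Optimiser (FedGBO) of Mills et al. [1] freeze them.

FedGBO accepts any optimiser that can be written as an update, a tracking and an inverse step. Its nonconvex analysis shows no gain from taking $K>1$ local steps, although its experiments often do. We ask how much the *best possible* optimiser in this framework can gain from $K$ on smooth convex objectives. A lower bound has to overcome three difficulties:

- **Unstable steps:** Frozen RMSProp and Adam can take steps far larger than $1/L$. On the classical hard functions, such steps can expose a new direction with every gradient.
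- **Arbitrary preconditioners:** The server can treat the directions it has already discovered differently from the rest.
- **Arbitrary servers:** A round that increases the loss may still provide useful information, so proving divergence is not enough.

**Table 1.** Worst-case error, in units of $LD^2$, for identical clients with exact gradients in high dimension.

| Algorithms | Objectives | Error | Source |
|---|---|---|---|
| Local Nesterov momentum | Convex | $O(K^{-2}T^{-2})$ | [11] |
| All | Convex | $\Omega(K^{-2}T^{-2})$ | [10], [11] |
| Frozen, with server acceleration | Convex | $O(K^{-1}T^{-2})$ | [9] |
| All frozen, deterministic server | Convex | $\Omega(K^{-1}T^{-2})$ | Theorem 1 |
| Frozen, at most $K$ steps, final models only | Quadratic | $O(K^{-1}T^{-2}/\min\{K,T\})$ | Theorem 4 |

We make three contributions:

1. We prove that $\Theta(LD^2/(KT^2))$ is the minimax rate of frozen affine optimisers with exact gradients and a deterministic server. The lower bound needs only dimension $O(KT)$. In larger dimension it extends to bounded randomised servers.
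2. We show that, for $K\ge2$, FedGBO's inverse step forces a continuous update rule to be affine. No such optimiser can therefore escape the bound.
3. We derive the corresponding rate with gradient noise, up to a logarithmic factor, and construct an algorithm showing that quadratics are not the worst case.

Section 2 reviews earlier results. Section 3 defines the algorithm class and the hard objective, Section 4 states the main bounds, and Section 5 treats quadratics. Section 6 concludes, and the appendices contain the proofs.

## 2 Related Work

Frozen statistics are used in Mime [4], FedCM [7] and FedGBO [1], while [5] keeps the optimiser on the server. Cheng et al. [8] sharpened the nonconvex guarantees for frozen momentum.

Two results are closest to ours. Khaled et al. [9] combined local SGD with Nesterov acceleration on the server and obtained $O(LD^2/(KT^2))$ without noise. They observed that this guarantee is accelerated in the rounds but not in the local steps. Woodworth et al. [10] determined the minimax rate of *unrestricted* algorithms with identical clients, up to a logarithmic factor. Its noise-free term is $LD^2/(K^2T^2)$. To our knowledge, this was the strongest lower bound for identical clients and exact gradients that covered all frozen optimisers. We close the gap between the two results.

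Other lower bounds concern particular algorithms or rely on heterogeneous data. They include bounds for FedAvg [12], [13], for momentum under cyclic participation [14], and for fixed local filters [15]. Ma and Zhang [16] rule out full acceleration for the last iterate of the heavy-ball method with predetermined parameters. Our server may adapt all of its parameters and return any point.

Our construction starts from the maximum function and resisting oracle of Nemirovski and Yudin [18]. Smoothing this function to obtain smooth lower bounds follows [19]. The tridiagonal quadratic comes from [11], the treatment of randomised algorithms follows [20], and Lemma 4 is a standard higher-rank numerical range argument [21]. The new ingredient is a convex block that no constant step size can cross in one round. Section 5 uses the polynomial evaluation scheme of Paterson and Stockmeyer [22].

## 3 Frozen Optimisers and a Hard Objective

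### 3.1 Algorithm Class

**Definition 1** (Frozen algorithm). *In each round $t=1,\dots,T$, the server broadcasts $x_t,b_t\in\mathbb R^d$, $\lambda_t\in[0,1]$ and $P_t\in\mathbb R^{d\times d}$. Each client runs*

$$y_{t,0}=x_t,\qquad y_{t,k+1}=\lambda_ty_{t,k}+b_t-P_tg_{t,k},\qquad 0\le k<K,\tag{1}$$

*where $g_{t,k}$ is its gradient at the **query** $y_{t,k}$. The server receives all these gradients. Its broadcasts and its output $\hat x$ are arbitrary functions of what it has received so far. A randomised server may also use a random seed. Measurability is assumed whenever randomness is present.*

The matrix $P_t$ need not be symmetric, positive or small. FedGBO with Adam has $\lambda_t=1$ and

$$P_t=\eta(1-\beta_1)\operatorname{diag}(\sqrt{v_t}+\epsilon)^{-1},\qquad b_t=-\frac{\eta\beta_1m_t}{\sqrt{v_t}+\epsilon}.$$

Its SGDm and RMSProp versions have the same form, as do FedAvg, FedCM and AdaptiveFedOpt [5]. FedProx [6] with local gradient steps has $\lambda_t=1-\eta\mu$, so it is covered when $\eta\mu\le1$. With identical clients and exact gradients, Mime's correction vanishes and its extra upload is $g_{t,0}$, so Mime and Mimelite are covered too.

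In FedGBO, a client applies $y\leftarrow y-\mathcal U(g)$, where $\mathcal U$ depends on the frozen statistics. The inverse step must recover the average gradient from the total displacement. This requirement determines the form of $\mathcal U$.

**Proposition 1** (Inverse steps force affine updates). *Let $K\ge2$ and let $\mathcal U:\mathbb R^d\to\mathbb R^d$ be continuous. Suppose some map $\mathcal I$ satisfies $\mathcal I(\sum_{k=1}^K\mathcal U(g_k))=\frac1K\sum_{k=1}^Kg_k$ for all $g_1,\dots,g_K$. Then $\mathcal U(g)=Pg-b$ for a vector $b$ and an invertible matrix $P$.*

### 3.2 Limiting the Progress of a Round

The hard objective has $N$ blocks. Each block has variables $\xi=(u,w)\in\mathbb R\times\mathbb R^K$. For $\rho\ge0$, define

$$h(\xi)=u+\sqrt{2+2\|w-e_1\|^2}-2,\qquad Q_\rho(\xi)=\frac12\sum_{i=1}^{K-1}\big(|w^{(i)}-w^{(i+1)}|-\rho\big)_+^2.\tag{2}$$

We take $\rho=0$ except against randomised servers. The blocks are combined by the smoothed maximum

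$$S(z)=\max_{\theta\ge0,\ \sum_i\theta_i=1}\Big\{\langle\theta,z\rangle-\frac K2\|\theta\|^2\Big\}.\tag{3}$$

Let $V_1,\dots,V_N\in\mathbb R^{d\times(K+1)}$ have jointly orthonormal columns, and choose offsets

$$c_j\in\mathcal C_j=\{16Kj-4i:\ i=0,\dots,2K-1\}.$$

With $z_0=-32KN$ and $z_j(x)=h(V_j^\top x)-c_j$, set

$$F_n(x)=S\big(z_0,z_1(x),\dots,z_n(x)\big)+\sum_{j=1}^nQ_\rho(V_j^\top x),\qquad0\le n\le N.\tag{4}$$

The hard objective is a rescaling of $F_N$.

Block $j+1$ stays hidden until $z_j$ has fallen by a fixed multiple of $K$. A small step cannot move $u$ that far in one round. A large step can, but its first gradient also disturbs $w^{(1)}$. The term $Q_0$ carries this disturbance forward by one coordinate per step, multiplying it by the step size each time. Later gradients of $h$ act behind the front and cannot cancel it. Since $h$ grows with $\|w\|$, the extra progress in $u$ is lost.

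The server could try to make the first disturbance tiny, by steering the old blocks so that the new one enters (3) with almost no weight. The choice of $c_j$ prevents this.

## 4 Convergence Analysis

We use the following assumptions. The server may know all the constants in them.

**Assumption 1** (Smoothness and convexity). *$F:\mathbb R^d\to\mathbb R$ is convex and has $L$-Lipschitz gradient.*

**Assumption 2** (Bounded solution). *$F$ attains its minimum $F^*$ at a point $x^*$ with $\|x^*\|\le D$.*

**Assumption 3** (Identical clients). *Each of the $M$ clients has loss $F$. Every gradient uses a fresh independent sample, is unbiased, and has variance at most $\sigma^2$.*

A lower bound for identical clients with $\sigma=0$ also applies to any class of heterogeneous or noisy problems that contains this case.

**Theorem 1** (Deterministic servers). *Let $K,T\ge1$, $L,D>0$, $\sigma=0$ and $d\ge(3T+4)(K+1)$. For every frozen algorithm with a deterministic server, there is a problem satisfying Assumptions 1–3 on which*

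$$F(\hat x)-F^*\ge\frac{LD^2}{576\,K(T+1)^2}\qquad\text{and}\qquad\|\nabla F(\hat x)\|\ge\frac{LD}{288\,K(T+1)^2}.\tag{5}$$

**Theorem 2** (Randomised servers). *For all $K,T\ge1$ and $L,D,B>0$, there is $d_0$ with the following property. Let $d\ge d_0$ and $\sigma=0$. For every randomised frozen algorithm that always satisfies $\|x_t\|,\|b_t\|,\|P_t\|_{\rm op},\|\hat x\|\le B$, there is a problem satisfying Assumptions 1–3 on which*

$$\mathbb P\Big[F(\hat x)-F^*\ge\frac{LD^2}{2500\,KT^2}\Big]\ge\frac13.$$

The bound $B$ affects only the dimension. The next result shows that both lower bounds on the loss are tight. Its noise-free rate is known [9], and we include a short proof that also gives the noise term we need.

**Theorem 3** (Matching upper bound). *Under Assumptions 1–3, a frozen algorithm with a deterministic server and $(\lambda_t,b_t,P_t)=(1,0,\eta I)$ achieves*

$$\mathbb E F(\hat x)-F^*\le\frac{2LD^2}{K(T+1)^2}+\frac{3\sigma D}{\sqrt{KT}}.\tag{6}$$

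*When $\sigma=0$, it needs only the final local model of each round.*

**Corollary 1** (Minimax rate with noise). *Let $M\ge2$ and let $d$ be sufficiently large. Under Assumptions 1–3, the minimax expected error of frozen algorithms with deterministic servers is, within a factor of $O(\log^2M)$,*

$$\frac{LD^2}{KT^2}+\min\Big\{\frac{\sigma D}{\sqrt{MKT}},LD^2\Big\}+\min\Big\{\frac{\sigma D}{\sqrt{KT}},\frac{LD^2}{T^2}\Big\}.\tag{7}$$

These results have several consequences.

- **Cost of freezing:** Identical clients with exact gradients can update Nesterov momentum locally and average it in the manner of MFL. They then perform $KT$ accelerated steps and reach error $\varepsilon$ in $O(1+\sqrt{LD^2/\varepsilon}/K)$ rounds. For small $\varepsilon$, frozen algorithms need $\Theta(\sqrt{LD^2/(K\varepsilon)})$ rounds, which is more by a factor of $\sqrt K$.
- **Choice of statistics:** The server in Theorem 1 already sees every gradient. Unbiased statistics, longer server memory and larger uploads from the same queries cannot remove the cost.
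- **Effect of noise:** The unrestricted rate [10] is (7) with $K^2$ in place of $K$ in the first term. Freezing therefore matters when the noise is low, namely $\sigma\lesssim LD/\sqrt{KT^3}$.
- **Need for a frozen step size:** Theorem 1 fails if the step size may vary within a round. For $T=1$, the silver schedule [17] already gives $O(LD^2/K^{1.27})$.

## 5 Quadratic Objectives

Quadratics are worst-case objectives for unrestricted smooth convex optimisation with exact gradients [11]. This is false for frozen optimisers, even when only final models are uploaded. Here we let the server end a round early. Theorem 1 covers this option, since its server knows every local iterate.

**Theorem 4** (Faster convergence on quadratics). *Let $F$ be a quadratic, and let Assumptions 1–3 hold with $\sigma=0$. There is a $T$-round algorithm in which clients take at most $K$ plain gradient steps of size $1/L$ per round and upload only their final model, such that*

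$$F(\hat x)-F^*\le\frac{LD^2}{KT^2\min\{K,\lceil T/2\rceil\}}.$$

For $T\ge2K$, this is the optimal order $LD^2/(K^2T^2)$. The algorithm is meant to separate the two function classes. It assumes exact arithmetic, and we make no claim about its numerical stability.

## 6 Conclusion

We showed that frozen affine optimisers have minimax error $\Theta(LD^2/(KT^2))$ on high-dimensional smooth convex problems with identical clients and exact gradients. This holds for deterministic servers and for bounded randomised ones. In the worst case, such an optimiser needs of order $K^2$ local steps to do the work of $K$ steps with locally updated Nesterov momentum. Our lower bounds do not cover nonlinear frozen rules such as clipping, different broadcasts to different clients, or strongly convex objectives.

## Appendix A: Proof of the Lower Bounds

We first record some properties of (2). The function $h$ is convex and $\sqrt3$-Lipschitz, and its gradient is $\sqrt2$-Lipschitz. Also $h(0)=0$ and $\nabla h(0)=(1,-e_1)$. Since $\sqrt{2+2s^2}\ge1+s$,

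$$h(u,w)\ge u+\|w\|-2.\tag{8}$$

The function $Q_\rho$ is convex and nonnegative, with $4$-Lipschitz gradient. It vanishes together with its gradient when $\|\xi\|\le\rho/2$, and $\|\nabla Q_\rho-\nabla Q_0\|\le2\rho\sqrt K$. Finally, every choice of offsets satisfies

$$8K<c_j\le16Kj,\qquad c_{j+1}-c_j\ge8K+4.\tag{9}$$

**Lemma 1** (The smoothed maximum). *The maximiser in (3) has weights $\theta_i(z)=(z_i-\tau(z))_+/K$, where the **level** $\tau(z)$ is the unique number for which they sum to one. Moreover:*

- *(a) $S$ is convex and nondecreasing in each entry, and $\nabla S=\theta$ is $(1/K)$-Lipschitz.*
- *(b) $S(z)\ge\max_iz_i-K/2$ and $\tau(z)\ge\max_iz_i-K$.*
- *(c) An appended entry $\zeta\le\tau(z)$ gets weight zero, and leaves $S$, $\tau$ and the other weights unchanged.*
- *(d) An appended entry $\zeta\ge\tau(z)+1$ gets weight at least $1/(2K)$.*

*Proof.* The maximiser is the Euclidean projection of $z/K$ onto the simplex. This gives the formula, (a) and (c). For (b), evaluate (3) at a vertex, and use $\theta_i\le1$.

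For (d), let $\tau'$ be the new level. If $\tau'\le\tau(z)+1/2$, the new weight $(\zeta-\tau')/K$ is at least $1/(2K)$. Otherwise no old weight increases, and either all of them vanish or one of them falls by at least $1/(2K)$. In both cases the new weight is at least $1/(2K)$. ∎

Let $\tau_n(x)$ and $\theta_j$ be the level and weights of $(z_0,z_1(x),\dots,z_n(x))$. Then

$$\nabla F_n(x)=\sum_{j=1}^nV_j\big(\theta_j\nabla h(V_j^\top x)+\nabla Q_\rho(V_j^\top x)\big).\tag{10}$$

**Lemma 2** (No constant step crosses a block). *Let $a\in\mathbb R$, $\lambda\in[0,1]$ and $\omega_0,\dots,\omega_{K-1}\in[0,1]$, with $\omega_0\ge1/(2K)$. Let $\xi_0=0$ and*

$$\xi_{r+1}=\lambda\xi_r-a\big(\omega_r\nabla h(\xi_r)+\nabla Q_0(\xi_r)\big).\tag{11}$$

*Then $h(\xi_r)\ge-6K$ for $0\le r\le K$.*

*Proof.* The case $r=0$ is immediate, so let $r\ge1$. Write $\xi_r=(u_r,w_r)$, so that $u_{r+1}=\lambda u_r-a\omega_r$. If $a\le0$ then $u_r\ge0$. If $a>0$ then

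$$u_r\ge-a(\omega_0+r-1).$$

For $a\le4$, (8) therefore gives $h(\xi_r)\ge-4K-2\ge-6K$.

Now let $a>4$. We claim that $w_r$ is supported on its first $r$ coordinates and that $w_r^{(r)}=\omega_0a^r$. This holds for $w_1=a\omega_0e_1$. Suppose it holds for some $r<K$. Both $\lambda w_r$ and $\nabla_wh(\xi_r)$, which is a multiple of $w_r-e_1$, are supported on the first $r$ coordinates. The vector $\nabla_wQ_0(\xi_r)$ is supported on the first $r+1$, and its coordinate $r+1$ is $-w_r^{(r)}$. This proves the claim for $r+1$.

Put $m=r-1$. By (8) and the claim,

$$h(\xi_r)+2\ge\omega_0a(a^m-1)-am\ge a\Big(\frac{a^m-1}{2K}-m\Big).$$

If $am\le4K$, the right side is at least $-4K$. Otherwise $m\ge1$, and

$$2Km<\frac{am^2}2\le\frac{a\,4^{m-1}}2\le\frac{a^m}2\le a^m-1,$$

so the right side is nonnegative. In both cases $h(\xi_r)\ge-4K-2\ge-6K$. ∎

**Lemma 3** (Properties of the objective). *$F_N$ is convex and $9$-smooth, and has a minimiser of norm $D_0=32KN^{3/2}$. If $\|V_N^\top x\|\le1/2$, then*

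$$F_N(x)-F_N^*\ge16KN-2\|V_N^\top x\|,\qquad\|\nabla F_N(x)\|\ge N^{-1/2}.$$

*Proof.* Convexity follows from Lemma 1(a). The blocks in (10) are orthogonal, and the map $x\mapsto(z_j(x))_j$ is $\sqrt3$-Lipschitz. Changes in the weights, in $\nabla h$ and in $\nabla Q_\rho$ thus contribute at most $3/K$, $\sqrt2$ and $4$ to the Lipschitz constant of the gradient. Their sum is below $9$.

Lemma 1(b) gives $F_N\ge z_0-K/2$ everywhere. At $x^*=-32KN\sum_jV_j(1,0)$, all the $Q_\rho$ terms vanish and $z_j\le z_0-K$ for $j\ge1$. The single entry $z_0$ has level $z_0-K$, so Lemma 1(c) gives $F_N(x^*)=z_0-K/2$. Hence $x^*$ is a minimiser, and its norm is $D_0$.

At the given $x$, we have $z_N(x)\ge-16KN-2\|V_N^\top x\|$. Lemma 1(b) gives the bound on the loss. It also gives $\tau_N(x)\ge z_0$, so $\theta_0=0$ and $\sum_{j\ge1}\theta_j=1$. The $u$-component of block $j$ in (10) is $\theta_j$. Therefore $\|\nabla F_N(x)\|^2\ge\sum_{j\ge1}\theta_j^2\ge1/N$. ∎

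**Lemma 4** (A preconditioner is scalar on some block). *Let $P\in\mathbb R^{d\times d}$ and let $W\subseteq\mathbb R^d$ be a subspace of dimension at least $6n$. There is $V\in\mathbb R^{d\times n}$, with orthonormal columns in $W$, such that $V^\top PV=aI$ for some $a\in\mathbb R$.*

*Proof.* Choose unit vectors $p_1,\dots,p_{2n}\in W$ in turn, with $p_i$ orthogonal to $p_j$, $Pp_j$ and $P^\top p_j$ for all $j<i$. Each choice faces at most $6n-3$ linear constraints. Then $p_i^\top Pp_j=0$ whenever $i\ne j$.

Relabel the vectors so that $a_i=p_i^\top Pp_i$ is nondecreasing, and put $a=a_n$. For $i\le n$, choose $s_i\in[0,1]$ with $a=s_ia_i+(1-s_i)a_{n+i}$. The columns $\sqrt{s_i}\,p_i+\sqrt{1-s_i}\,p_{n+i}$ have the required properties. ∎

**Rescaling.** Put $s=D/D_0$ and $F(x)=(Ls^2/9)F_N(x/s)$. This function satisfies Assumptions 1 and 2. Dividing (1) by $s$ turns a frozen algorithm run on $F$ into one run on $F_N$, with broadcasts $(x_t/s,\,b_t/s,\,\lambda_t,\,LP_t/9)$. It therefore suffices to work with $F_N$. To return to $F$, we multiply loss gaps and gradient norms, respectively, by

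$$\frac{LD^2}{9216K^2N^3}\qquad\text{and}\qquad\frac{LD}{288KN^{3/2}}.\tag{12}$$

**Proof of Theorem 1.** Take $\rho=0$ and $N=T+1$. We choose $(V_t,c_t)$ for $t=1,\dots,T$ in turn, maintaining the following invariant:

$$\tau_t(y)\ge-c_t-7K\quad\text{at every query $y$ in the first $t$ rounds of the run on }F_t.\tag{13}$$

There is nothing to check for $t=0$.

*Choosing block $t$.* Make a trial run of $t$ rounds on $F_{t-1}$. Let $(x,b,\lambda,P)$ be its last broadcast, and let $\tilde y_0,\dots,\tilde y_{K-1}$ be the queries of its last round. Choose $c_t\in\mathcal C_t$ so that

$$|c_t+\tau_{t-1}(\tilde y_k)|\ge2\qquad\text{for all }0\le k<K.\tag{14}$$

The $2K$ candidates are spaced $4$ apart, so each $k$ excludes at most one. At least half of them satisfy (14).

Let $W$ be the orthogonal complement of all trial queries, of $b$, and of the columns of $V_j$ and $PV_j$ for $j<t$. These are at most $(3T-2)(K+1)$ vectors, so $\dim W\ge6(K+1)$. Lemma 4 provides $V_t$ with columns in $W$ and $V_t^\top PV_t=aI$.

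*Earlier rounds are unchanged.* At a trial query $y$ from the first $t-1$ rounds, $V_t^\top y=0$. By (9) and the invariant for $t-1$,

$$z_t(y)=-c_t\le\tau_{t-1}(y).$$

By Lemma 1(c), adding block $t$ changes neither the gradient nor the level at $y$. The runs on $F_t$ and $F_{t-1}$ therefore agree in these rounds, and (13) holds there. The server is deterministic, so its broadcast in round $t$ is also unchanged.

*Round $t$.* As long as $\tau_{t-1}(\tilde y_k)\ge-c_t$, the same argument shows that the two runs agree and that (13) holds. If this is true for all $k$, we are done.

Otherwise, let $k_0$ be the first index at which it fails. Then $y_{t,k_0}=\tilde y_{k_0}$, so $V_t^\top y_{t,k_0}=0$. By (14) and Lemma 1(d), block $t$ has weight at least $1/(2K)$ at this query.

Multiply (1) by $V_t^\top$ and substitute (10). Since

$$V_t^\top b=0,\qquad V_t^\top PV_j=0\quad(j<t),\qquad V_t^\top PV_t=aI,$$

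the vectors $\xi_r=V_t^\top y_{t,k_0+r}$ satisfy (11), with $\omega_r$ equal to the weight of block $t$. These weights may depend on the old blocks in any way, as Lemma 2 permits. Lemmas 1(b) and 2 now give

$$\tau_t\ge z_t-K\ge-c_t-7K$$

at every remaining query. This proves (13).

*The output.* Let $\hat x$ be the output of the run on $F_T$. Choose any $c_N\in\mathcal C_N$. Choose $V_N$ orthogonal to the earlier blocks, to all queries of this run, and to $\hat x$. This imposes at most $2T(K+1)$ constraints, so it is possible.

By (9), (13) and Lemma 1(c), the run on $F_N$ is the same as the run on $F_T$. Its output therefore satisfies $V_N^\top\hat x=0$. Lemma 3 and (12) give (5). ∎

**Proof of Theorem 2.** Rescaling changes $B$ only by a factor depending on $K,T,L,D$, and we keep the same symbol. Fix the server's seed. We give a distribution over objectives, independent of the seed, on which the bound holds with probability at least $1/3$. Averaging over the seed then yields a single objective with the stated property.

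Take $N=2T$ and a number $\rho\in(0,1]$ to be fixed below. Draw the columns of $V_1,\dots,V_N$ as a uniformly random orthonormal family. Draw each $c_j$ independently and uniformly from $\mathcal C_j$.

Let *run $n$* be the full $T$-round run on $F_n$. It depends only on blocks $1,\dots,n$. By (10), $\|\nabla F_n(y)\|\le\sqrt3+4\|y\|$. All queries of all runs are therefore bounded by a constant depending only on $B$ and $K$.

*Near-orthogonality.* Let $E$ be the event that the following hold for every $1\le n\le N$:

- $\|V_n^\top p\|\le\rho/2$ whenever $p$ is a query, a vector $b_t$, or the output of run $n-1$.
- Every matrix $P_t$ of run $n-1$ satisfies $\|V_n^\top P_tV_j\|_{\rm op}\le\rho$ for $j<n$, and $\|V_n^\top P_tV_n-aI\|_{\rm op}\le\rho$ for some $a=a_{n,t}$ with $|a|\le B$.

Given the earlier blocks, $V_n$ is a uniform orthonormal family in a space of dimension $d'\ge d-N(K+1)$. For distinct columns $v,v'$ of $V_n$, and for fixed $p$ and $P$ with $\|P\|_{\rm op}\le B$, the moments of the uniform distribution on a sphere give

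$$\mathbb E\langle v,p\rangle^2\le\frac{\|p\|^2}{d'},\qquad\mathbb E(v^\top Pv')^2\le\frac{B^2}{d'-1},\qquad\operatorname{Var}(v^\top Pv)\le\frac{2B^2}{d'}.$$

The mean of $v^\top Pv$ is the same for all columns. The number of conditions defining $E$ does not depend on $d$. By Chebyshev's inequality and a union bound, $\mathbb P(E)\ge5/6$ once $d$ exceeds a threshold depending on $B,K,T,\rho$.

*Counting rounds.* Set $t_0=0$. If $t_{n-1}<T$, call block $n$ *good* when

$$|c_n+\tau_{n-1}(y)|\ge2$$

at all $K$ queries $y$ in round $t_{n-1}+1$ of run $n-1$. If $t_{n-1}=T$, call it good automatically. Let $t_n$ be the smaller of $T$ and the number of good blocks among the first $n$.

As in (14), each block is good with conditional probability at least $1/2$, given the earlier blocks. Hence

$$\mathbb P(t_{N-1}=T)\ge\mathbb P\big(\mathrm{Bin}(2T-1,\tfrac12)\ge T\big)=\tfrac12.$$

*The invariant.* On $E$, we claim that

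$$\tau_n(y)\ge-c_n-7K-1\quad\text{at every query $y$ in the first $t_n$ rounds of run }n.\tag{15}$$

The claim is empty for $n=0$. Suppose it holds for $n-1$. At every query of run $n-1$, the new $Q_\rho$ term has zero gradient and $|z_n+c_n|\le1$. By (9) and Lemma 1(c), the first $t_{n-1}$ rounds and their levels are unchanged in run $n$. This proves (15) if $t_n=t_{n-1}$.

Otherwise block $n$ is good, and both runs use the same broadcast in round $t=t_n$. Each query in this round of run $n-1$ satisfies one of

$$\tau_{n-1}\ge-c_n+2>z_n,\qquad\tau_{n-1}\le-c_n-2\le z_n-1.$$

The runs agree, and (15) holds, until a query of the second kind is reached. Suppose this first happens at step $k_0$. Block $n$ then has weight at least $1/(2K)$.

The vectors $\xi_r=V_n^\top y_{t,k_0+r}$ of run $n$ start within $\rho$ of zero. They satisfy (11) up to an error of norm at most $C_1\rho$ per step. This follows from $E$, from (10), from the bound on the queries, and from $\|\nabla Q_\rho-\nabla Q_0\|\le2\rho\sqrt K$.

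Compare these vectors with the exact solution of (11) that starts at zero and uses the same numbers $\omega_r$. The right side of (11) is $(1+6B)$-Lipschitz in $\xi_r$, so the two sequences stay within $C_2\rho$ of each other for $K$ steps. The constants $C_1,C_2$ depend only on $B,K,T$. Fix $\rho$ so that $\sqrt3C_2\rho\le1$. Lemma 2 then gives $h(\xi_r)\ge-6K-1$, and Lemma 1(b) proves (15).

*The output.* With probability at least $1/3$, both $E$ and $t_{N-1}=T$ hold. Runs $N-1$ and $N$ then coincide, so $\|V_N^\top\hat x\|\le1/2$. Lemma 3 gives a loss gap of at least $15KN$. By (12), the rescaled gap is at least

$$\frac{15LD^2}{9216\,K(2T)^2}\ge\frac{LD^2}{2500\,KT^2}.\qquad∎$$

## Appendix B: Proof of the Remaining Results

**Proof of Proposition 1.** Taking all $g_k$ equal shows that $\mathcal U$ is injective. By invariance of domain, its image $\Omega$ is open and its inverse $G:\Omega\to\mathbb R^d$ is continuous. The set $\Omega$ is also connected.

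If $c$ and $c\pm p$ lie in $\Omega$, the $K$-tuples $(c+p,c-p,c,\dots,c)$ and $(c,\dots,c)$ have the same sum. Applying $\mathcal I$ gives

$$G(c+p)+G(c-p)=2G(c).$$

A continuous solution of this midpoint equation is affine on every ball in $\Omega$. By connectedness, $G$ is affine on all of $\Omega$. It is injective on an open set, so its linear part is invertible. Inverting $G$ proves the claim. ∎

**Proof of Theorem 3.** We apply the standard accelerated recursion [11], [23] to whole rounds, using one client. Let $\eta\le1/L$ and $y^+=y-\eta g$. For any $z$ fixed before $g$ is sampled, smoothness and convexity give

$$
\begin{aligned}
F(y^+)-F(z)&\le\langle\nabla F(y),y^+-z\rangle+\frac L2\|y^+-y\|^2\\
&\le\frac{\|y-z\|^2-\|y^+-z\|^2}{2\eta}+\langle\nabla F(y)-g,y^+-z\rangle.
\end{aligned}
$$

The last term has expectation at most $\eta\sigma^2$. Let $p_t=\frac1K\sum_{k=1}^Ky_{t,k}$. For $z$ fixed before round $t$, averaging over the round gives

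$$\mathbb E[F(p_t)-F(z)]\le\frac{\mathbb E\|x_t-z\|^2-\mathbb E\|y_{t,K}-z\|^2}{2\eta K}+\eta\sigma^2.\tag{16}$$

If $\sigma=0$, the loss is nonincreasing within the round, so we may take $p_t=y_{t,K}$ instead.

Set $p_0=v_0=0$ and $\alpha_t=2/(t+1)$. The server uses

$$x_t=(1-\alpha_t)p_{t-1}+\alpha_tv_{t-1},\qquad v_t=v_{t-1}+\frac{y_{t,K}-x_t}{\alpha_t},\qquad\hat x=p_T.$$

Write $\varepsilon_t=\mathbb EF(p_t)-F^*$. Taking $z=(1-\alpha_t)p_{t-1}+\alpha_tx^*$ in (16) gives

$$\frac{\varepsilon_t}{\alpha_t^2}\le\frac{(1-\alpha_t)\varepsilon_{t-1}}{\alpha_t^2}+\frac{\mathbb E\|v_{t-1}-x^*\|^2-\mathbb E\|v_t-x^*\|^2}{2\eta K}+\frac{\eta\sigma^2}{\alpha_t^2}.$$

We have $\alpha_1=1$, and $(1-\alpha_t)/\alpha_t^2\le1/\alpha_{t-1}^2$ for $t\ge2$. Summing over $t$ yields

$$\varepsilon_T\le\frac{2D^2}{\eta K(T+1)^2}+T\eta\sigma^2.$$

The choice $\eta=\min\{1/L,\ D/(\sigma\sqrt{KT^3})\}$, read as $1/L$ when $\sigma=0$, proves (6). ∎

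*Remark.* FedGBO itself starts each round at the previous averaged model. For $\sigma=0$, this costs only a constant factor in (6). The move from $y_{t-1,K}$ to $x_t$ can be made in one extra round with $\lambda=1$, $b=(x_t-y_{t-1,K})/K$ and $P=\delta I$. The inverse step exists for every $\delta>0$, and the tracking step can rebuild the global models from the averaged gradients. The computation consists of finitely many Lipschitz steps with bounded iterates, so the extra error tends to zero with $\delta$, uniformly under Assumptions 1 and 2.

**Proof of Corollary 1.** Theorem 1 of [10] applies to any algorithm with $M\ge2$ machines, $T$ rounds and $K$ stochastic gradients per machine per round. For $\sigma>0$ and sufficiently large $d$, it gives a problem satisfying Assumptions 1–3 with expected error at least

$$c\left(\frac{LD^2}{K^2T^2}+\min\Big\{\frac{\sigma D}{\sqrt{MKT}},LD^2\Big\}+\min\Big\{\frac{\sigma D}{\sqrt{KT}},\frac{LD^2}{T^2\log^2M}\Big\}\right),$$

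where $c>0$ is universal. Our Theorem 1 applies for every $\sigma$, since exact gradients satisfy Assumption 3. Taking the harder of the two problems proves the lower bound.

If $\sigma D/\sqrt{KT}\le LD^2/T^2$, the upper bound is (6). Otherwise, broadcast $(\lambda_t,b_t,P_t)=(1,0,0)$, so that the server receives $MK$ independent gradients at $x_t$. It can then run the algorithm of Theorem 3 itself, with one step per round and variance $\sigma^2/(MK)$. The error is at most $2LD^2/T^2+3\sigma D/\sqrt{MKT}$. Returning $\hat x=0$ instead gives error at most $LD^2/2$. The better of these two guarantees is within a constant factor of (7). ∎

**Proof of Theorem 4.** Write $F(x)=F^*+\frac12(x-x^*)^\top H(x-x^*)$, where $0\preceq H\preceq LI$. Set

$$J=\min\{K,\lceil T/2\rceil\},\qquad\ell=\lfloor K/J\rfloor,\qquad n=J(T-J+1),\qquad A=(I-H/L)^\ell.$$

A round of $\ell$ steps computes $\Phi(y)=x^*+A(y-x^*)$. A round of $J\ell\le K$ steps computes $\Phi^J(y)$.

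Use the first $J$ rounds to compute $\Phi(0),\dots,\Phi^J(0)$. Their successive differences, starting from $0$, are $v,Av,\dots,A^{J-1}v$, where $v=(I-A)x^*$. Each later round multiplies a chosen vector by $A^J$, because $A^Jy=\Phi^J(y)-\Phi^J(0)$.

Any polynomial $\psi$ of degree less than $n$ can be written as

$$\psi(z)=\sum_{j=0}^{T-J}z^{Jj}\psi_j(z),\qquad\deg\psi_j<J.$$

The server can form each $\psi_j(A)v$ from the stored vectors. Horner's rule in $A^J$ then gives $\hat x=\psi(A)v$ in the remaining $T-J$ rounds [22]. The residual is $x^*-\hat x=\chi(A)x^*$, where $\chi(z)=1-(1-z)\psi(z)$. Every polynomial $\chi$ of degree at most $n$ with $\chi(1)=1$ arises in this way.

Choose

$$\chi(\cos^2\vartheta)=\cos^2\vartheta\cdot\frac{\sin((2n-1)\vartheta)}{(2n-1)\sin\vartheta}.$$

This is a polynomial of degree $n$ with $\chi(1)=1$. On $[0,1]$ it satisfies $(1-z)\chi(z)^2\le z^2/(2n-1)^2$.

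For an eigenvalue $\mu>0$ of $H$, put $z=(1-\mu/L)^\ell$. Then

$$1-z=\frac\mu L\sum_{i=0}^{\ell-1}(1-\mu/L)^i\ge\frac{\ell\mu z}L,$$

so $\mu\chi(z)^2\le L/(\ell(2n-1)^2)$. Finally, $\ell\ge K/(2J)$ and $2n-1\ge J(T+1)-1\ge JT$. Therefore

$$F(\hat x)-F^*\le\frac{LD^2}{2\ell(2n-1)^2}\le\frac{LD^2}{KJT^2}.\qquad∎$$
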